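# $\Theta(\sqrt d)$ Kronecker Products Are Necessary and Sufficient to Amplify $d$ Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth and Liebig proposed sums of Kronecker products as a remedy for rank collapse in graph neural networks. They showed that $d$ terms can amplify a prescribed signal in each of $d$ feature channels. We determine how far this number can be reduced. On $n\ge d$ nodes, preserving arbitrary signals while damping everything orthogonal to them by a factor $\rho<1$ takes $\Theta(\sqrt d+(1-\rho^2)d)$ terms. For fixed $\rho$, the optimum is $(1-\rho^2)d+o(d)$. The lower bounds allow arbitrary channel mixing, and the matching constructions are symmetric and mix no channels. The saving depends on global aggregation. If messages must follow edges, all $d$ terms are needed on every graph with $d$ pairwise non-adjacent nodes, and $\Omega(d/\log d)$ terms are needed on almost all graphs.

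## 1 Introduction

A graph convolution $X\mapsto AXW$ favors the same eigenvectors of $A$ in every feature channel. Roth and Liebig [1] traced over-smoothing and over-correlation to this fact and proposed to use a sum of Kronecker products (SKP) instead. Their Theorem 7.1 gives each of the $d$ channels its own dominant signal by spending one term on each channel.

Every term has its own aggregation matrix, so the number of terms is a basic cost of the architecture. The experiments in [1] use two terms at width $32$, far fewer than the theorem asks for. This raises the question of how many terms the guarantee requires, and what is lost by using fewer.

We answer it up to absolute constants in the setting of Theorem 7.1, where the aggregation matrices are unrestricted. Our contributions are the following:

- Order $\sqrt d$ terms are necessary and sufficient to amplify every family of $d$ signals. Damping the remaining components by a factor $\rho$ takes $\Theta(\sqrt d+(1-\rho^2)d)$ terms (Theorem 5.2).
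- For fixed $\rho$ we find the leading constant. With $\beta d$ terms, the best worst-case factor tends to $\sqrt{1-\beta}$ (Theorem 5.3).
- For aggregation along edges, the bound $d$ cannot be lowered by even one on graphs with an independent set of size $d$. On almost all graphs it cannot be lowered by more than a logarithmic factor (Theorem 6.2).

## 2 Preliminaries

**Notation.** The standard bases of $\mathbb R^d$ and $\mathbb R^n$ are $(e_i)$ and $(u_v)$, with $n\ge2$. The all-ones vector is $\mathbf 1$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_E$ for the orthogonal projector onto a subspace $E$.

**Sums of Kronecker products.** An SKP with $p$ terms is a matrix
$$T=\sum_{h=1}^p W_h\otimes A_h,\qquad W_h\in\mathbb R^{d\times d},\quad A_h\in\mathbb R^{n\times n}.$$
It is the vectorized form of the layer $X\mapsto\sum_hA_hXW_h^\top$.

**Amplification.** Let $s_1,\dots,s_d\in\mathbb R^n$ be nonzero signals, and let $\mathcal S=\operatorname{span}\{e_i\otimes s_i\}$. We say that $T$ *amplifies* them at rate $\rho\in[0,1)$ if, for every $i$,
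$$T(e_i\otimes s_i)=e_i\otimes s_i,\tag{1}$$
$$\|T(e_i\otimes x)\|\le\rho\|x\|\quad\text{for all }x\perp s_i.\tag{2}$$

Condition (1) is the eigenvector property established in the proof of [1, Theorem 7.1], with the eigenvalue scaled to one. Condition (2) is the norm inequality of that theorem, read column by column and with an explicit margin. Both hold whenever $T$ is symmetric with dominant eigenspace $\mathcal S$, eigenvalue one on $\mathcal S$, and all other eigenvalues in $[-\rho,\rho]$. All our constructions are of this kind, so they satisfy $\|T^l-P_{\mathcal S}\|\le\rho^l$.

We write $p(n,d,\rho)$ for the least $p$ such that every family of $d$ signals in $\mathbb R^n$ is amplified at rate $\rho$ by some SKP with $p$ terms. As in [1], the SKP may depend on the signals and may have negative entries.

## 3 Related Work

**Rank collapse and multiple aggregations.** In our notation, Roth and Liebig [1] prove $p(n,d,\rho)\le d$. Roth et al. [2] give a condition on several edge relations under which node representations become linearly independent. Roth and Liebig [3] show that a spectral convolution with $n$ terms can map a given generic input to any output, and that two generic local terms yield linearly independent representations for pairs of nodes. Roth's thesis [4] collects these results and shows that more than one computational graph is needed to amplify different components in different channels. We know of no earlier bound for prescribed signals that is sublinear in $d$ when $n\ge d$, and of no lower bound that grows with $d$.

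**Approximate projectors.** An operator of small Kronecker rank that fixes a subspace and shrinks its complement is known in quantum many-body theory as an approximate ground space projector [5, 6]. There it is built from a local Hamiltonian and used to bound entanglement. We determine the worst-case trade-off between rank and shrinking for subspaces of the form $\mathcal S$.

**Techniques.** Lemma 5.1 is in the spirit of the dual certificates for phase retrieval from linearly many measurements [7]. Lemma A.2 is a standard subspace embedding [8], and Lemma A.3 is an explicit norm-preserving dilation [9]. We also use low-rank approximations of the identity [10], Haemers' minrank [11], and the hybrid argument from quantum search [12]. Apart from textbook facts, the only results used without proof are Gaussian singular value bounds [13] and the minrank bound for random graphs [14].

## 4 Lower Bounds on the Number of Terms

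We first turn the problem into one about spaces of $n\times n$ matrices. Proofs are collected in Appendix A.

**Lemma 4.1** (Only the diagonal blocks matter.) *An SKP with $p$ terms that amplifies $s_1,\dots,s_d$ at rate $\rho$ exists if and only if there are matrices $B_1,\dots,B_d$ spanning a space of dimension at most $p$ with*
$$B_is_i=s_i,\qquad \|B_ix\|\le\rho\|x\|\quad\text{for all }x\perp s_i.\tag{3}$$
*Given the SKP, the $B_i$ can be taken in the span of its aggregation matrices.*

### 4.1 Amplification at Any Rate

One might expect linearly independent signals to be the most expensive. If the rate is of no concern, they are cheap.

**Proposition 4.2** (Two terms suffice for independent signals.) *Every linearly independent family is amplified at some rate $\rho<1$ by a symmetric SKP with two terms.*

The hard families instead place $d$ signals generically in a space of dimension about $\sqrt d$.

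**Theorem 4.3** (Order $\sqrt d$ terms are necessary.) *Suppose the aggregation matrices must vanish outside a fixed set of $N$ positions. Then, for Lebesgue-almost every family of signals, amplification at any rate requires*
$$p\ge\frac{d(n-1)}{N+d}.$$
*Moreover, $p(n,d,\rho)\ge\frac14\min(n,\sqrt d)$ for every $\rho<1$.*

### 4.2 Amplification at a Given Rate

A second obstruction comes from signals that are nearly equal. Consider the constant signal with one node switched off,
$$s_i=\mathbf 1-u_i.\tag{4}$$
On the input $\mathbf 1$, channel $i$ has to damp node $i$. However, the responses of all channels to this input lie in the span of $A_1\mathbf 1,\dots,A_p\mathbf 1$.

**Theorem 4.4** (A constant rate costs linearly many terms.) *Let $m=\min(n,d)$. Every SKP that amplifies a family containing the signals (4) for $i\le m$ at rate $\rho$ has*
$$p\ge(1-\rho^2)m-1.$$

## 5 Matching Constructions

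The two obstructions account for the whole cost. Our starting point is a single space of matrices that serves all signals in low dimension.

**Lemma 5.1** (Linearly many matrices serve the whole sphere.) *There is an absolute constant $K$ with the following property. For every $r$, some space of symmetric $r\times r$ matrices of dimension at most $Kr$ contains, for each unit vector $z$, a matrix $B$ with $Bz=z$ and $\|B-zz^\top\|\le\frac12$.*

For general signals, we split the channels into about $\sqrt d$ groups of size about $\sqrt d$. One term per group damps everything outside the span of that group. A common random subspace of dimension $r\gtrsim\sqrt d$ embeds all these spans at once. Inside this subspace, Lemma 5.1 separates a signal from the rest of its group's span. The terms used for this second task are shared by all groups.

**Theorem 5.2** (The optimal number of terms.) *For all $n\ge2$, $d\ge1$ and $\rho\in[\frac12,1)$,*
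$$p(n,d,\rho)=\Theta\Big(\min(n,\sqrt d)+(1-\rho^2)\min(n,d)\Big),$$
*with absolute constants. If $n\ge d$, this holds for all $\rho\in[0,1)$.*

When the rate is fixed, Theorem 4.4 even has the right constant.

**Theorem 5.3** (The exact trade-off at a fixed rate.) *For all $\rho\in[0,1)$ and $\varepsilon>0$ there is $R=R(\rho,\varepsilon)$ such that, for all $n\ge d$,*
$$(1-\rho^2)d-1\le p(n,d,\rho)\le(1-\rho^2+\varepsilon)d+R.$$

This needs a different construction, because Lemma 5.1 loses a constant factor. By Ramsey's theorem, all but boundedly many signals can be divided into large blocks that are either tightly clustered or nearly equiangular. Each block can be described by one common direction and a residual for each signal. We map the residuals into a shared subspace by matrices as close to the identity as the dimension of that subspace permits. Each dimension of the subspace then costs a single term.

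## 6 Implications for Depth and Message Passing

### 6.1 Depth

Let $n\ge d$, and let $T$ be a symmetric SKP whose dominant eigenspace, with eigenvalue one, is the space $\mathcal S$ of the signals (4). Then $\|T^l-P_{\mathcal S}\|=\rho^l$, where $\rho$ is the largest modulus of the other eigenvalues. Theorem 4.4 and Bernoulli's inequality give $\rho^{2l}\ge1-l(p+1)/d$. Halving the unwanted components therefore requires
$$l\,(p+1)\ge\tfrac34d.$$
Conversely, by Theorem 5.2, depth $O(d/p)$ suffices for every family when $C\sqrt d\le p\le d$, with $C$ an absolute constant.

A weaker bound holds for non-symmetric layers that vary with depth and are followed by a ReLU.

**Proposition 6.1** (Non-expansive networks with few terms must be deep.) *Let $n\ge d$. Let $T^{(1)},\dots,T^{(l)}$ be SKPs with $p$ terms and norm at most one that satisfy (1) for the signals (4). Let $F=\phi\circ T^{(l)}\circ\dots\circ\phi\circ T^{(1)}$, where $\phi$ is the ReLU or the identity. The inputs $x_i=e_i\otimes\mathbf 1$ have distance one from $\mathcal S$, and for some $i$,*
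$$\operatorname{dist}(F(x_i),\mathcal S)\ge1-2l\sqrt{(p+1)/d}.$$

### 6.2 Aggregation Along Edges

Call an SKP *local* on an undirected graph $G$ if its aggregation matrices vanish at all pairs of distinct non-adjacent nodes. Self-loops are allowed. If $G$ has average degree $\Delta$, Theorem 4.3 applies with $N=n(\Delta+1)$. For example, with $n\ge1000$, $\Delta\le4$ and $d=32$, almost every family needs at least seven local terms.

The worst case is much more expensive. The *minrank* of a graph is the least rank of a real matrix with nonzero diagonal entries and with zeros at all distinct non-adjacent pairs.

**Theorem 6.2** (Locality removes the saving.) *Let $D$ be a set of $d\ge2$ nodes of $G$. Suppose a local SKP with $p$ terms amplifies the signals $\mathbf 1-u_v$, $v\in D$, at some rate. Then:*

1. *$p\ge\operatorname{minrank}(G[D])-1$.*
2. *If $D$ is an independent set, then $p\ge d$.*
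3. *If $D$ is fixed and $G$ is a uniformly random graph, then with probability tending to one as $d\to\infty$, every such SKP has $p\ge d/(80\log_2d)-1$.*

*If $G$ is 2-connected, $d$ local terms suffice for these signals.*

These signals are linearly independent. So the same family needs only two global terms, by Proposition 4.2, and can need exactly $d$ local ones.

## 7 Conclusion

The $d$ terms of Roth and Liebig can be reduced to order $\sqrt d$, and no further. Above this threshold, the best worst-case spectral gap is proportional to $p/d$. On sparse graphs, the original bound is exactly optimal.

These are statements about what an SKP can represent, and they do not address training. Two questions remain open. We do not know whether Proposition 6.1 is tight. We also do not determine the optimum when (2) is dropped and $\mathcal S$ is only required to be an eigenspace of a non-symmetric SKP. For that weaker requirement, Appendix A.4 proves a lower bound of $\Omega(d^{1/3})$.

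## References

[1] A. Roth and T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. *Learning on Graphs*, 2023. arXiv:2308.16800.

[2] A. Roth, F. Bause, N. M. Kriege, and T. Liebig. Preventing representational rank collapse in MPNNs by splitting the computational graph. *Learning on Graphs*, 2024. arXiv:2409.11504.

[3] A. Roth and T. Liebig. What can we learn from MIMO graph convolutions? *IJCAI*, 2025. arXiv:2505.11346.

[4] A. Roth. *Towards Understanding and Avoiding Limitations of Convolutions on Graphs*. Dissertation, TU Dortmund. arXiv:2602.04709.

[5] I. Arad, A. Kitaev, Z. Landau, and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.

[6] N. Abrahamsen. Sharp implications of AGSPs for degenerate ground spaces. arXiv:2003.08406.

[7] E. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.*, 2014.

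[8] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

[9] C. Davis, W. Kahan, and H. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 1982.

[10] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

[11] W. Haemers. An upper bound for the Shannon capacity of a graph. *Colloq. Math. Soc. János Bolyai* 25, 1978.

[12] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

[13] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[14] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset. The minrank of random graphs over arbitrary fields. *Israel J. Math.*, 2020. arXiv:1809.01873.

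## A Mathematical Details

### A.1 Basic Operations

**Subspaces and subfamilies.** Rescaling a signal does not affect (3). Symmetric matrices that satisfy (3) on a subspace containing the signals can be extended by zero. If a family is split into subfamilies, their numbers of terms add up to an upper bound for the whole family.

**Gaussian matrices.** Let $G$ be an $a\times b$ matrix of independent standard Gaussians, with $a\ge b$. By [13, Theorem II.13], each of the bounds
$$\sigma_{\min}(G)\ge\sqrt a-\sqrt b-\tau,\qquad\sigma_{\max}(G)\le\sqrt a+\sqrt b+\tau\tag{5}$$
fails with probability at most $e^{-\tau^2/2}$.

**Lemma A.1** (Penalties give layers.) *Let $0<a\le b$. Let $L_1,\dots,L_d$ be symmetric, with $L_is_i=0$ and $a\|x\|^2\le x^\top L_ix\le b\|x\|^2$ for $x\perp s_i$. Then $1+\dim\operatorname{span}\{L_i\}$ terms achieve the rate $\rho=\frac{b-a}{b+a}$, and $1-\rho^2\ge a/b$.*

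*Proof.* Take $B_i=I-\frac2{a+b}L_i$ in Lemma 4.1. We have $1-\rho^2=4ab/(a+b)^2\ge a/b$. ∎

**Lemma A.2** (One subspace embeds all groups.) *Let $E_1,\dots,E_q\subseteq\mathbb R^m$ be subspaces of dimension at most $q$, and let $9q\le r\le m$. There is an $r$-dimensional subspace $V$ with*
$$\|P_Vx\|\ge\frac{\sqrt r-3\sqrt q}{\sqrt m+3\sqrt q}\,\|x\|\quad\text{for all }x\in\bigcup_jE_j.$$

*Proof.* Choose $V$ uniformly at random and fix $j$. By rotation invariance, the failure probability for $E_j$ is unchanged if $V$ is the span of the first $r$ coordinates and $E_j$ is the range of an $m\times\dim E_j$ Gaussian matrix $G$. Then $\|P_Vx\|/\|x\|\ge\sigma_{\min}(G')/\sigma_{\max}(G)$, where $G'$ consists of the first $r$ rows of $G$. Apply (5) with $\tau=2\sqrt q$. The total failure probability is at most $2qe^{-2q}<1$. ∎

### A.2 Proof of Lemma 4.1

Given $T$, take its diagonal blocks
$$B_i=(e_i^\top\otimes I)\,T\,(e_i\otimes I)=\sum_h(W_h)_{ii}A_h.$$
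Conditions (1) and (2) imply (3).

Conversely, write $B_i=\sum_ht_{ih}A_h$ in a basis of the span, and set $W_h=\operatorname{diag}(t_{1h},\dots,t_{dh})$. Then $T=\sum_ie_ie_i^\top\otimes B_i$ satisfies (1) and (2). If the $B_i$ are symmetric, so is $T$, and its eigenvalues on $\mathcal S^\perp$ lie in $[-\rho,\rho]$. ∎

### A.3 Proof of Proposition 4.2

We work in the span of the signals. Let $\Gamma\succ0$ be their Gram matrix, and put $\theta_j=j\tau$ for a small $\tau>0$. Define the symmetric operator $B(\theta)$ by
$$s_j^\top B(\theta)s_k=\Gamma'_{jk}\cos\Big(\theta-\frac{\theta_j+\theta_k}2\Big),\qquad\Gamma'_{jk}=\frac{\Gamma_{jk}}{\cos((\theta_j-\theta_k)/2)}.$$
It is linear in $(\cos\theta,\sin\theta)$, so these operators span at most two dimensions. The product formula for sines gives
$$s_j^\top(I-B(\theta))s_k=2\sin\frac{\theta-\theta_j}2\;\Gamma'_{jk}\;\sin\frac{\theta-\theta_k}2.$$
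For small $\tau$ we have $\Gamma'\succ0$, so $I-B(\theta_i)$ is positive semidefinite with kernel exactly $\operatorname{span}(s_i)$. Its norm tends to zero with $\tau$. Hence $B_i=B(\theta_i)$ satisfies (3) for some $\rho<1$. ∎

### A.4 Proof of Theorem 4.3

Let $B_i=\sum_ht_{ih}A_h$ satisfy (3). No nonzero $x\perp s_i$ is fixed by $B_i$, so $\ker(I-B_i)=\operatorname{span}(s_i)$. The adjugate of $I-B_i$ is therefore nonzero, and its columns are multiples of $s_i$. Thus
$$s_i=c_i\operatorname{adj}\Big(I-\sum_ht_{ih}A_h\Big)u_{v_i}$$
for some scalar $c_i$ and some node $v_i$.

For each of the finitely many choices of $(v_1,\dots,v_d)$, this expresses the family as a polynomial function of $pN+pd+d$ real parameters. If $pN+pd+d<nd$, the images of these maps are null sets in $\mathbb R^{nd}$. This proves the first claim.

For the second claim, let $r=\min(n,\lfloor\sqrt d\rfloor)$ and take generic signals supported on the first $r$ nodes. The leading $r\times r$ blocks of the $B_i$ satisfy (3) in $\mathbb R^r$. Hence $p\ge d(r-1)/(r^2+d)\ge(r-1)/2$. Since also $p\ge1$, we get $4p\ge r+1\ge\min(n,\sqrt d)$. ∎

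*The weaker requirement of Section 7.* Suppose only that $\mathcal S=\ker(T-\lambda I)$. The blocks in the $i$-th block column of $T-\lambda I$ lie in $\operatorname{span}(I,A_1,\dots,A_p)$ and have common kernel $\operatorname{span}(s_i)$. Choose $M_0,\dots,M_p$ with the same span as these blocks, and apply the adjugate argument to $\sum_kM_k^\top M_k$. For generic signals this gives $pn^2+d(p+1)^2+d\ge nd$. With $n=\lceil d^{2/3}\rceil$, we obtain $p=\Omega(d^{1/3})$.

### A.5 Proof of Theorem 4.4

Since $u_i\perp s_i$ and $\mathbf 1=s_i+u_i$, condition (3) gives
$$u_i-B_iu_i=\mathbf 1-B_i\mathbf 1,\qquad\|B_iu_i\|\le\rho.\tag{6}$$
So $u_i$ is within distance $\rho$ of $U=\operatorname{span}(\mathbf 1,A_1\mathbf 1,\dots,A_p\mathbf 1)$. Therefore
$$(1-\rho^2)m\le\sum_{i\le m}\|P_Uu_i\|^2\le\dim U\le p+1.\qquad∎$$

### A.6 Proof of Lemma 5.1

Let $\delta=1/50$ and $p=Kr$, with an integer $K\ge\delta^{-2}$. Draw $A_h=(G_h+G_h^\top)/\sqrt2$ for $h\le p$, where the $G_h$ are independent $r\times r$ Gaussian matrices. Write $A(t)=\sum_ht_hA_h$, and let $F_x$ be the linear map $t\mapsto A(t)x$. Fix a $\delta$-net of the unit sphere with at most $(3/\delta)^r$ points.

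*Points of the net.* For a net point $y$, the columns of $F_y$ are independent Gaussian vectors with covariance $I+yy^\top$. Apply (5) with $\tau=\delta\sqrt p$. Except with probability $2e^{-\delta^2p/2}$, all $r$ singular values of $F_y$ lie in
$$\big[(1-2\delta)\sqrt p,\ \sqrt2(1+2\delta)\sqrt p\big]\subseteq\big[0.9\sqrt p,\ 1.5\sqrt p\big].$$
The least-norm solution $t_y$ of $F_yt=y$ then has $\|t_y\|\le1/(0.9\sqrt p)$.

Since $A(t_y)$ is symmetric and fixes $y$, the matrix $A(t_y)-yy^\top$ is its compression to $y^\perp$. By rotation invariance, the compressions of the $A_h$ to $y^\perp$ are independent of $F_y$. Given $F_y$, the compression of $A(t_y)$ is thus distributed as $\|t_y\|(G+G^\top)/\sqrt2$, with $G$ Gaussian of order $r-1$. Except with probability $e^{-\delta^2p/2}$,
$$\|A(t_y)-yy^\top\|\le\frac{\sqrt2\,(2\sqrt r+\delta\sqrt p)}{0.9\sqrt p}\le5\delta.$$
For a large absolute $K$ we have $3(3/\delta)^re^{-\delta^2Kr/2}<1$. We fix matrices for which these bounds hold on the whole net.

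*Other points.* The map $x\mapsto F_x$ is linear, so $\|F_x\|\le1.5\sqrt p/(1-\delta)\le2\sqrt p$ for all unit $x$. Equivalently, $\|A(t)\|\le2\sqrt p\,\|t\|$ for all $t$.

Let $z$ be a unit vector and $y$ a net point within distance $\delta$. The singular values of $F_z$ are at least $(0.9-2\delta)\sqrt p\ge0.8\sqrt p$, and $\|A(t_y)-zz^\top\|\le7\delta$. We can therefore solve $F_zt'=z-A(t_y)z$ with $\|t'\|\le7\delta/(0.8\sqrt p)$. The matrix $B=A(t_y+t')$ fixes $z$, and
$$\|B-zz^\top\|\le7\delta+17.5\delta<\tfrac12.\qquad∎$$

### A.7 Proof of Theorem 5.2

Write $\gamma=1-\rho^2$ and $m=\min(n,d)$.

*Lower bound.* Theorem 4.3 gives $4p\ge\min(n,\sqrt d)$, and Theorem 4.4 gives $2p\ge p+1\ge\gamma m$. Both hold for every $\rho<1$.

*Upper bound.* If $n\ge d$ and $\rho<\frac12$, the projectors onto the signals use $d\le\frac43\gamma d$ terms. Assume now that $\rho\ge\frac12$. We work in an $m$-dimensional space containing the signals, and set
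$$q=\lceil\sqrt d\,\rceil,\qquad r=\lceil36q+90\gamma m\rceil.$$
If $r\ge m$, Lemma 5.1 applies directly with $Km$ terms. This suffices because $m=\min(m,r)=O(\min(n,\sqrt d)+\gamma m)$.

Suppose $r<m$, which implies $\sqrt d<n$. Split the signals into at most $q$ groups of size at most $q$, and let $E_j$ be the span of group $j$. Since $36q\le r<m$, Lemma A.2 gives an $r$-dimensional subspace $V$ with
$$\|P_Vx\|^2\ge\beta\|x\|^2\quad\text{on every }E_j,\qquad\beta=\frac r{9m}.$$

In particular, $P_Vs_i\ne0$. Apply Lemma 5.1 inside $V$ to the direction of $P_Vs_i$, and extend the resulting matrix $H_i$ by zero. For $i$ in group $j$, define
$$L_i=(I-P_{E_j})+(P_V-H_i).$$
The second summand vanishes on $V^\perp$ and on $P_Vs_i$. Its other eigenvalues lie in $[\frac12,\frac32]$. Hence $L_is_i=0$ and $0\preceq L_i\preceq\frac52I$. The $L_i$ span at most $q+Kr+2$ dimensions.

Let $x\perp s_i$, and write $x=y+w$ with $y\in E_j$ and $w\perp E_j$. Then $y\perp s_i$. Let $t$ minimize $\mu=\|P_V(x-ts_i)\|$. The eigenvalue bounds give
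$$x^\top L_ix\ge\|w\|^2+\tfrac12\mu^2.$$
Since $y-ts_i\in E_j$, we also have
$$\sqrt\beta\,\|y\|\le\sqrt\beta\,\|y-ts_i\|\le\|P_V(y-ts_i)\|\le\mu+\|w\|.$$
Together these yield
$$\beta\|x\|^2\le(\mu+\|w\|)^2+\|w\|^2\le2\mu^2+3\|w\|^2\le4\,x^\top L_ix.$$

Lemma A.1 with $a=\beta/4$ and $b=5/2$ gives a rate $\rho'$ with $1-\rho'^2\ge\beta/10\ge\gamma$. The number of terms is at most $q+Kr+3=O(\sqrt d+\gamma m)$. ∎

### A.8 Proof of Theorem 5.3

The lower bound is Theorem 4.4. The upper bound needs two lemmas.

**Lemma A.3** (Tilting a subspace into $V$.) *Let $0<\beta<1$, and suppose $\|P_Vx\|^2\ge\beta\|x\|^2$ on a subspace $E$. Then there is a symmetric $Q$ with*
$$QE\subseteq V,\qquad P_EQP_E=\beta P_E,\qquad\|Q-I\|\le\sqrt{1-\beta}.$$

*Proof.* Let $M\succeq\beta I$ be the operator $P_EP_VP_E$ on $E$, and set $J=\beta P_VM^{-1}P_E$. Then $P_EJ=\beta P_E$ and $J^\top J=\beta^2M^{-1}P_E\preceq\beta P_E$. The operator $C=J-\beta P_E$ maps $E$ to $E^\perp$ and vanishes on $E^\perp$. Since $C^\top C=J^\top J-\beta^2P_E$, it satisfies $\|C\|^2\le\beta(1-\beta)$. Define
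$$Q=I-(1-\beta)(2P_E-I)+C+C^\top.$$
On $E$ we have $Q=J$, which gives the first two claims. The reflection $2P_E-I$ anticommutes with $C+C^\top$, and $\|C+C^\top\|=\|C\|$. Hence
$$(Q-I)^2=(1-\beta)^2I+(C+C^\top)^2\preceq(1-\beta)I.\qquad∎$$

**Lemma A.4** (Blocks with a common direction.) *Fix $\beta,\delta\in(0,1)$ and let $k=q^2$. Let $s_i=a_if+y_i$ for $i\le k$, where $f$ is a unit vector and $y_i\perp f$. Assume one of the following:*

- *(a) $a_i=1$ and $\|y_i\|\le\delta$ for all $i$;*
- *(b) the $y_i$ are pairwise orthogonal and have the same nonzero norm.*

*Then there are symmetric $L_i$ on $\operatorname{span}(f,y_1,\dots,y_k)$ with $L_is_i=0$ whose eigenvalues on $s_i^\perp$ lie in $[1-\kappa,1+\kappa]$, where $\kappa=\sqrt{1-\beta}+6\delta/\beta$. They span at most $\beta k+o(k)$ dimensions as $q\to\infty$, uniformly in the signals.*

*Proof.* Let $Y$ be the span of the $y_i$. Split the indices into $q$ groups of size $q$, and let $E_j$ be the span of the $y_i$ in group $j$. Put
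$$r=\Big\lceil\big(\sqrt\beta\,(q+3\sqrt q)+3\sqrt q\big)^2\Big\rceil=\beta k+o(k).$$
There is a subspace $V\subseteq Y$ of dimension at most $r$ with $\|P_Vx\|^2\ge\beta\|x\|^2$ on every $E_j$. Indeed, take $V=Y$ if $r\ge\dim Y$, and otherwise use Lemma A.2 with $\dim Y\le q^2$.

Apply Lemma A.3 inside $Y$ to each $E_j$, and extend the result by $Q_jf=f$. For $i$ in group $j$, set
$$w_i=Q_jy_i\in V,\qquad\sigma_i=s_i^\top Q_js_i=a_i^2+\beta\|y_i\|^2,$$
$$L_i^0=Q_j-\frac1{\sigma_i}(a_if+w_i)(a_if+w_i)^\top.$$
Since $Q_js_i=a_if+w_i$, we have $L_i^0s_i=0$ and
$$x^\top L_i^0x=\min_t\,(x-ts_i)^\top Q_j(x-ts_i).$$
For $x\perp s_i$ we have $\|x-ts_i\|\ge\|x\|$, with equality at $t=0$. So the eigenvalues of $L_i^0$ on $s_i^\perp$ are within $\sqrt{1-\beta}$ of one.

Only the matrices $w_iw_i^\top$ in this formula can span too many dimensions. We replace them by symmetric $N_i$ satisfying
$$N_is_i=w_iw_i^\top s_i=\beta\|y_i\|^2w_i,\qquad\|N_i-w_iw_i^\top\|\le\frac{6\delta}\beta\,\sigma_i.\tag{7}$$

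*Case (a).* Take $N_i=\beta\|y_i\|^2(Q_j-ff^\top)$. The first part of (7) is immediate. Since $\|Q_j\|\le2$, we have $\|N_i\|\le2\delta^2$ and $\|w_i\|^2\le4\delta^2$. As $\sigma_i\ge1$, the second part follows.

*Case (b).* Let $\nu=\lceil4\delta^{-2}\ln q\rceil$. There are $q$ unit vectors in $\mathbb R^\nu$ whose pairwise inner products are at most $\delta$ in absolute value. For normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $\binom q2\cdot2e^{-\nu\delta^2/2}<1$. Index their Gram matrix $(c_{il})$ by group $j$, and take
$$N_i=\sum_{l\in\text{group }j}c_{il}\,w_lw_l^\top.$$
For $l\ne i$ in this group, $w_l^\top s_i=y_l^\top Q_jy_i=\beta\,y_l^\top y_i=0$. This gives the first part of (7). By orthogonality of the $y_l$,
$$\|N_i-w_iw_i^\top\|=\Big\|Q_j\Big(\sum_{l\ne i}c_{il}y_ly_l^\top\Big)Q_j\Big\|\le4\delta\|y_i\|^2\le\frac{4\delta}\beta\,\sigma_i.$$
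The $N_i$ of one group span at most $\nu$ dimensions, because $(c_{il})$ has rank at most $\nu$.

In both cases, define
$$L_i=L_i^0+\frac{w_iw_i^\top-N_i}{\sigma_i}=Q_j-\frac{a_i^2ff^\top+a_i(fw_i^\top+w_if^\top)+N_i}{\sigma_i}.$$
By (7), $L_is_i=0$ and the eigenvalue bounds hold. Since all $w_i$ lie in $V$, the $L_i$ span at most $q+1+r+q\nu=\beta k+o(k)$ dimensions. ∎

**Proof of the upper bound.** Since $d$ terms always suffice, assume $\rho>0$. Put $\gamma=1-\rho^2$, and choose $\beta$ with $\gamma<\beta<\min(1,\gamma+\varepsilon)$. Then $\sqrt{1-\beta}<\rho$. Choose $\delta$ so small that
$$a=\frac{1-\kappa}{1+\delta}>0\quad\text{and}\quad b=\frac{1+\kappa}{1-\delta}\quad\text{satisfy}\quad\frac{b-a}{b+a}\le\rho.$$
Next choose $k=q^2$ so large that the dimension in Lemma A.4, plus one, is at most $(\gamma+\varepsilon)k$. Finally set $\eta=\delta^3/(16k)$.

*Finding a block.* Normalize the signals to unit length. Partition $[-1,1]$ into finitely many intervals of length at most $\eta$, and color each pair of signals by the interval containing its inner product. By Ramsey's theorem, there is $R=R(\rho,\varepsilon)$ such that any $R$ signals contain a monochromatic set of size $k'=\max(k,\lceil1/\eta\rceil+1)$.

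The sum of this set has nonnegative squared norm, so its largest pairwise inner product is at least $-1/(k'-1)\ge-\eta$. All its pairwise inner products are therefore within $2\eta$ of some $c\in[0,1]$. Keep $k$ of these signals and call them $s_1,\dots,s_k$. We show that $(\gamma+\varepsilon)k$ terms amplify them at rate $\rho$.

*Clustered blocks.* Suppose $c\ge1-\delta^2/8$. Then $s_i^\top s_1\ge1-\delta^2/4$. With $f=s_1$, we can write $s_i/(s_i^\top s_1)=f+y_i$, where $y_i\perp f$ and
$$\|y_i\|^2\le(1-\delta^2/4)^{-2}-1\le\delta^2.$$
Lemma A.4(a) and Lemma A.1 give the claim.

*Nearly equiangular blocks.* Suppose $c<1-\delta^2/8$. Take orthonormal vectors $f,g_1,\dots,g_k$ in an auxiliary space, and put $s_i^0=\sqrt c\,f+\sqrt{1-c}\,g_i$. Their Gram matrix satisfies $\Gamma_0\succeq(\delta^2/8)I$. The Gram matrix $\Gamma$ of the block satisfies $\|\Gamma-\Gamma_0\|\le2\eta k=\delta^3/8$. Hence
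$$(1-\delta)\Gamma_0\preceq\Gamma\preceq(1+\delta)\Gamma_0.$$
The linear map $\Phi:s_i\mapsto s_i^0$ is thus well defined on the span of the block, and
$$\frac{\|x\|^2}{1+\delta}\le\|\Phi x\|^2\le\frac{\|x\|^2}{1-\delta}.$$

Let $L_i$ be given by Lemma A.4(b) for the signals $s_i^0$. Then $\Phi^\top L_i\Phi$ annihilates $s_i$. For $x\perp s_i$ in the span of the block,
$$a\|x\|^2\le(1-\kappa)\min_t\|\Phi(x-ts_i)\|^2\le x^\top\Phi^\top L_i\Phi x\le b\|x\|^2.$$
The map $L\mapsto\Phi^\top L\Phi$ is linear, so it does not increase the dimension of the span. Lemma A.1 again gives the claim.

*Combining the blocks.* Remove such blocks until fewer than $R$ signals remain, and spend one term on each remaining signal. The total is at most $(\gamma+\varepsilon)d+R$. ∎

### A.9 Proof of Proposition 6.1

Fix one layer $T$, with diagonal blocks $B_i$, and let $U$ be as in Appendix A.5. The identity in (6) uses only (1), so $w_i=u_i-B_iu_i$ lies in $U$. From $\|u_i-w_i\|\le1$ we get
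$$\|w_i\|^2\le2u_i^\top w_i\le2\|P_Uu_i\|\,\|w_i\|.$$
Thus $\|w_i\|\le2\|P_Uu_i\|$ and $u_i^\top w_i\le2\|P_Uu_i\|^2$. Using (1) and $\|T\|\le1$,
$$\|Tx_i-x_i\|^2=\|(I-T)(e_i\otimes u_i)\|^2\le2u_i^\top w_i\le4\|P_Uu_i\|^2.$$
The average of $\|Tx_i-x_i\|$ over $i\le d$ is therefore at most $2\sqrt{(p+1)/d}$.

The activation and all layers are 1-Lipschitz, and $\phi(x_i)=x_i$. Induction on the depth gives
$$\|F(x_i)-x_i\|\le\sum_{k\le l}\|T^{(k)}x_i-x_i\|.$$
For some $i$, the right side is at most $2l\sqrt{(p+1)/d}$. Finally, $x_i-P_{\mathcal S}x_i=e_i\otimes u_i$ has norm one, and the triangle inequality completes the proof. ∎

### A.10 Proof of Theorem 6.2

Index the channels by $D$. Let $Z$ be the $D\times D$ matrix whose column $v$ is the restriction of $u_v-B_vu_v$ to $D$. By (6), its diagonal entries lie in $(0,2)$. By locality, it vanishes at distinct non-adjacent pairs. Also by (6), the columns of $\mathbf 1\mathbf 1^\top-Z$ are restrictions of the vectors $B_v\mathbf 1$, so
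$$\operatorname{rank}(Z-\mathbf 1\mathbf 1^\top)\le p.$$
Hence $\operatorname{rank}Z\le p+1$, which is the first claim.

If $D$ is independent, then $Z$ is diagonal and
$$\det(Z-\mathbf 1\mathbf 1^\top)=\det Z\cdot\Big(1-\sum_{v\in D}\frac1{Z_{vv}}\Big).$$
The sum exceeds $d/2\ge1$. The determinant is therefore nonzero, and $p\ge d$.

For the third claim, $G[D]$ is a uniformly random graph on $d$ nodes. By [14, Theorem 1.2], its real minrank is at least $d/(80\log_2d)$ with probability tending to one.

Finally, suppose $G$ is 2-connected. Let $L_v$ be the Laplacian of $G-v$, extended by zero, plus $u_vu_v^\top$. It is positive semidefinite with kernel $\operatorname{span}(\mathbf 1-u_v)$. The $d$ matrices $B_v=I-L_v/\|L_v\|$ are local and satisfy (3) for some $\rho<1$. ∎
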